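# How Often Can Replicas Grow Apart? Once with Two Classes, Arbitrarily Often with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks that differ only in initialization can agree, separate while learning a weak feature, and agree again. One might expect every further weak feature to repeat this cycle. We show that for two-layer linear networks trained by gradient flow, the answer depends on the number of classes. With two classes and no bottleneck, the replicas separate at most once after an initial period, on every dataset. All late times at which their symmetric KL exceeds a fixed threshold lie in one window $[s,s+O(s/\log s)]$, and this order is sharp. The proof shows that replicas at equal loss have effective weights within $O(r^{1/2+\epsilon})$ of each other, where $r$ is the size of these weights. With three or more classes, we construct datasets on which the replicas separate and realign any prescribed number of times. The construction repeatedly teaches the network a shortcut and then makes it redundant, which returns one output direction to the scale of initialization.

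## 1. Introduction

Agreement between two training runs need not last. Luo and Dong [1] observed that the symmetric KL between independently initialized replicas can fall, rise, and fall again. They proved this for a width-one linear network on a binary task with one strong and one weak input direction. Each replica learns the weak direction at a time set by its initial weights, and the replicas disagree while one is ahead.

Data can contain features at many scales, and training can pass through many stages. This raises a counting question: **how many times can the replicas grow apart?** The two-direction example suggests one resurgence for each weak scale. We show that this is false for two classes, although repeated resurgence is possible with three.

We prove three results.

- **A common learning curve on every binary dataset.** Replicas compared at equal loss have effective weights at relative distance $O(r^{-1/2+\epsilon})$, with a constant independent of the data (Theorem 1).
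- **A single resurgence for two classes.** All late separation occurs in one short window, inside which the replicas cannot fully realign (Theorem 2). We assume no separation of scales, lower bound on curvature, or existence of a minimizer.
- **Arbitrarily many resurgences for three or more classes.** On an explicit family of datasets, the peaks keep a fixed height while the valleys become arbitrarily deep (Theorem 3).

In the binary case, the first large growth of the weights makes initialization negligible for every slower stage. With more outputs, one direction can shrink while another grows, and initialization can regain its influence.

## 2. Related work

**Replica discrepancy and multiple descent.** Sensitivity of training to initialization has been studied empirically in [2, 3]. The closest work is [1]. We take from it the discrepancy, the notion of a learning phase, and the matching of inner and outer dynamics used in Appendix C.3. Epoch-wise double descent of risk can result from features learned at different rates [4], and further descents of the test loss have been observed in a two-layer linear model [5]. Those results concern one predictor. We know of no earlier bound on the number of resurgences between two.

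**Dynamics of linear networks.** Staged learning has been analyzed for whitened inputs and for diagonal networks [6, 7, 8]. We use the conserved layer imbalance [9] and the exponential convergence that it can guarantee [10, 11]. The effective dynamics of balanced scalar-output networks were derived in [12] and interpreted as a time-warped mirror flow in [13, 14]. Vega et al. [15] prove convergence of that flow for general convex losses. Our comparison concerns two unbalanced trajectories at all times, uniformly over datasets.

**Length of descent curves.** Bounded gradient curves of convex functions in Euclidean space have finite length [16, 17]. Lemma 1 adapts the mean-width argument of these papers and its relaxation in [18].

## 3. Replicas and their discrepancy

A network with $J$ classes, width $n$, and input dimension $d$ predicts $\operatorname{softmax}(UVx)$, where $U\in\mathbb R^{J\times n}$ and $V\in\mathbb R^{n\times d}$. Both layers follow gradient flow on mean cross-entropy. We write $\theta$ for the weights. The flow conserves $U^TU-VV^T$ [9], and it exists for all time when the inputs are bounded.

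Replicas $j=0,1$ share the data and differ in initialization. Their discrepancy, averaged over training inputs, is
$$
S(t)=\tfrac12\,\mathbb E_x\big[\mathrm{KL}(p_{0t}(x)\Vert p_{1t}(x))+\mathrm{KL}(p_{1t}(x)\Vert p_{0t}(x))\big].
$$
*Gaussian initialization* means that all weights of both replicas are independent $\mathcal N(0,1)$ variables, as in [1].

## 4. A single resurgence with two classes

### 4.1 The binary model

For $J=2$ only the logit difference matters. After rescaling the inputs, it equals $w\cdot x$, with $w=V^Tu$ and $u\in\mathbb R^n$. For any distribution of inputs and labels $y=\pm1$, put
$$
L(w)=\mathbb E\log(1+e^{-y\,w\cdot x}),\qquad g=-\nabla L(w).
$$
The flow is $\dot u=Vg$, $\dot V=ug^T$. Hence
$$
\dot w=Kg,\qquad K=|u|^2I+V^TV,\qquad S=\tfrac12(g_1-g_0)\cdot(w_0-w_1). \tag{1}
$$
Our only assumption is that, for some $B\ge1$,
$$
|x|\le B,\qquad |\theta_j(0)|\le B,\qquad K_j(t)\succeq B^{-1}I\quad(j=0,1,\ t\ge0). \tag{H}
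$$
For Gaussian initialization with $n\ge d$, almost surely one value of $B$ works for all datasets in the unit ball. At any width, including width one, (H) holds after restarting the clock at a time when both losses are below $\log2$. Appendix A.1 verifies both statements.

### 4.2 A common learning curve

We first remove timing differences by comparing the replicas at equal loss.

**Theorem 1 (Common learning curve).** *Assume (H) and let $\epsilon>0$. If $L(w_0(s))=L(w_1(t))$, then*
$$
|w_0(s)-w_1(t)|\le C\,(1+|w_0(s)|)^{1/2+\epsilon},
$$
*where $C$ depends only on $d$, $B$, and $\epsilon$.*

The exponent cannot be below $1/2$. At width one, an input coordinate absent from the data has effective weight $u(t)$ times its initial first-layer weight, and $|u|\sim|w|^{1/2}$ for large $|w|$.

### 4.3 One window of separation

**Theorem 2 (Single resurgence).** *Assume (H). There are $c,C>0$ depending only on $d,B$, and for each $\delta\in(0,1)$ a time $T=T(d,B,\delta)$, with the following property. Suppose $T\le s<t$ and $S(s),S(t)\ge\delta$. Then*
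$$
t-s\le \frac{C\log(2/\delta)}{\delta}\,\frac{s}{\log s}. \tag{2}
$$
*Moreover, $|L(w_0)-L(w_1)|\ge c\delta^7$ throughout $[s,t]$. If the data consist of $N$ equally weighted examples, then $S\ge e^{-CN}\delta^{14}$ throughout $[s,t]$.*

The order $s/\log s$ is attained. In [1, Theorem 1], a weak input of scale $a$ keeps the replicas apart for a duration of order $1/a$, at a time of order $a^{-1}\log(1/a)$.

**Corollary 1 (No second resurgence).** *Fix $N$ and $n\ge d$, and use Gaussian initialization. Almost surely, for every $h>0$ there is $\epsilon>0$ such that no binary dataset of $N$ examples in the unit ball admits times $1/\epsilon\le t_1<s_1<t_2$ with*
$$
S(t_1)>h,\qquad S(s_1)<\epsilon,\qquad S(t_2)>h.
$$

This is the last assertion of Theorem 2, with $\delta=\min(h,1/2)$. The dataset may even be chosen after seeing the initial weights.

**Why slower stages stay synchronized.** Let $\gamma$ be the gradient norm when $|w|$ is near $2^k$. We show that the next doubling of $|w|$ changes the lag between the replicas by $O(2^{-k/3}/\gamma)$. A lag is visible in $S$ only if it is of order $1/\gamma$. A visible lag must therefore come from the first few doublings, and the gradient cannot have fallen much since then. Visible separation also requires $\gamma|w|$ to be of order one. These two conditions select a single scale of $|w|$.

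## 5. Repeated resurgence with three or more classes

### 5.1 Shortcuts that become redundant

For three classes, the basic group has two inputs, of the form $(a,b)$ and $(a,-b)$ with $a\gg b$. Each occurs seven times, with label counts $(4,1,2)$ and $(1,4,2)$ respectively. The first coordinate alone sees the pooled counts $(5,5,4)$, so it is used to lower the logit of class 3. With both coordinates, the optimal logits are $\pm(\log2)(1,-1,0)$. The optimal coefficient of the first coordinate is then zero.

For general $J\ge3$, decompose the zero-sum logits as $F\oplus\mathbb Rf$, where
$$
F=\Big\{z\in\mathbb R^J:z_J=0,\ \sum_i z_i=0\Big\},\qquad f=\frac{(1,\dots,1,1-J)}{\sqrt{J(J-1)}}.
$$
For $i<J$, consider the label counts that assign $2^{J-1}$ to class $i$, two to class $J$, and one to each other class. Their frequencies equal $\operatorname{softmax}(\zeta_i)$ for a vector $\zeta_i\in F$. The $J-1$ vectors $(1,\zeta_i)$ form a basis of $\mathbb R\oplus F$.

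The dataset has groups $k=0,\dots,m$, each supported on its own copy of $\mathbb R\oplus F$. Group $k$ contains the inputs
$$
x_{k,i}=(a_k,\ b_k\zeta_i),\qquad i=1,\dots,J-1, \tag{3}
$$
repeated with these label counts. Thus $d=(m+1)(J-1)$, and the sample size does not depend on the scales. From now on, the multiclass network has width $n\ge(m+2)(J-1)$ and Gaussian initialization.

### 5.2 A fresh phase in every round

Fix $1\le k\le m$ and positive scales for the earlier groups. Set $a_k=a$, and set $b_k$ and all later scales to zero. Put $\sigma^2=\sum_{i<k}b_i^{-2}$.

Group $k$ now has a single centered logit vector $y$. Let $\rho(y)$ be the negative gradient of its contribution to the loss. Class $J$ has frequency $2/(2^{J-1}+J)<1/J$, and the other frequencies are equal. Hence $\rho$ maps $\mathbb Rf$ into itself, and $\rho(0)=c_0f$ with $c_0>0$. Let $M$ be the strictly increasing solution of
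$$
M'=2M\,f\cdot\rho(Mf),\qquad \lim_{t\to-\infty}e^{-2c_0t}M(t)=1,
$$
and put $\tau_a=\log(1/a)/(2c_0)$. The function $M$ depends only on $J$ and $m$.

**Proposition 1 (Renewed phases).**

*(a) Almost surely, each replica has an amplitude $\beta_j\in(0,\infty)$ such that, locally uniformly in $t$ as $a\to0$,*
$$
y_j\Big(\frac{\tau_a+t}{a}\Big)\longrightarrow M\Big(t+\frac{\log\beta_j}{2c_0}\Big)f.
$$

*(b) For each $\delta>0$ there are $\eta,\sigma_0>0$ such that, for all earlier scales with $\sigma\ge\sigma_0$,*
$$
\mathbb P\big(\beta_0,\beta_1\in[\eta,1/\eta],\ |\beta_0-\beta_1|\ge\eta\big)\ge1-\delta.
$$

Part (b) says that the phase difference persists however large the earlier weights have become. Once the earlier groups are fitted, none of them uses the output direction $f$. Conservation of imbalance then forces the output weights in that direction back to initialization scale.

**Theorem 3 (Arbitrarily many resurgences).** *Let $J\ge3$, $m\ge1$, and $\delta\in(0,1)$. There is $h>0$ with the following property. For every $\epsilon\in(0,1)$, there are positive scales in (3), with all inputs in the unit ball, and deterministic times*
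$$
0=t_0<s_0<t_1<s_1<\dots<t_m<s_m
$$
*such that, with probability at least $1-\delta$,*
$$
S(t_k)>h\quad\text{and}\quad S(s_k)<\epsilon\qquad(k=0,\dots,m).
$$
*Here $s_0\ge1/\epsilon$, and each later time is at least $1/\epsilon$ times its predecessor.*

## 6. Discussion and conclusion

For two-layer linear networks without a bottleneck, the number of classes decides whether late resurgence can recur. Merging the labels in Theorem 3 into two classes, while keeping every input, leaves at most one resurgence in the sense of Corollary 1.

The results concern gradient flow and discrepancy on the training distribution. Theorem 2 allows several local maxima inside its window, and its constants depend on $d$. The construction in Theorem 3 uses tuned label counts and a dimension that grows with $m$. We do not know whether a fixed dimension suffices. Whether unlearning a shortcut also renews separation in nonlinear networks is a question for experiment.

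# Supplementary Material

Appendix A estimates one binary trajectory. Appendix B proves Theorems 1 and 2. Appendix C proves Proposition 1 and Theorem 3. In Appendices A and B, the constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $d,B$.

## A. Estimates for one binary trajectory

### A.1 The kernel

Put $K_*(w)=|w|I+ww^T/|w|$ and $K_*(0)=0$. This Lipschitz function is the kernel of a balanced network [12]. For any $u,V$, with $D=uu^T-VV^T$,
$$
\|K-K_*(w)\|\le3\|D\|. \tag{4}
$$
This is clear if $u=0$. Otherwise let $P$ project onto $u^\perp$. Then $V^TV=ww^T/|u|^2+V^TPV$, and $\|V^TPV\|=\|PDP\|\le\|D\|$. The numbers $|u|^2$ and $|w|^2/|u|^2$ differ by $u^TDu/|u|^2$. Both are therefore within $\|D\|$ of their geometric mean $|w|$, which gives (4).

**Verifying (H).** We always have $|u|^2\ge\lambda_{\max}(D)$, and $D$ is conserved. For Gaussian initialization with $n>d$, testing $D$ on a vector orthogonal to the columns of $V(0)$ shows that $\lambda_{\max}(D)>0$ almost surely. For $n=d$, $D$ is almost surely nonsingular. Either $\lambda_{\max}(D)>0$, or $VV^T\succeq-D\succ0$, which bounds $V^TV$ below because $V$ is square.

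At any width, a loss of at most $\log2-\kappa$ forces $|w|\ge\kappa/\sup|x|$ from then on. Since $|w|^2\le|u|^2(|u|^2+\|D\|)$, this also bounds $K$ below.

**Local estimates.** Assume (H) and define
$$
r=1+|w|,\qquad A(s,t)=\int_s^t|g|,\qquad E=g^TKg=-\dot L.
$$
By (4) and (H), $crI\preceq K\preceq CrI$. Also $\dot K=2(w\cdot g)I+gw^T+wg^T$, so convexity gives
$$
\dot E=-2(Kg)^T\nabla^2L\,(Kg)+4(w\cdot g)|g|^2\le C|g|E.
$$
Thus $|\dot w|\asymp r|g|$ and $E\asymp r|g|^2$. With $A=A(s,t)$, integration yields
$$
e^{-CA}\le\frac{r(t)}{r(s)}\le e^{CA},\qquad |w(t)-w(s)|\le r(s)(e^{CA}-1),\qquad |g(t)|\le Ce^{CA}|g(s)|. \tag{5}
$$
We repeatedly use the convexity inequality
$$
g\cdot(y-w)\ge L(w)-L(y)\qquad(y\in\mathbb R^d). \tag{6}
$$
A trajectory is either constant or has $g\ne0$ and strictly decreasing loss at all times. Lemmas 2 and 3 are trivial in the first case.

### A.2 Length at each scale

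**Lemma 1.** *There are $\varepsilon,\Lambda>0$ depending only on $d$, with $\varepsilon\Lambda\le1/2$, such that the following holds. Let $x:[0,T]\to\mathbb R^d$ be injective and $C^1$, with $\dot x\neq0$ and*
$$
\dot x(t)\cdot(x(t')-x(t))\ge-\varepsilon|\dot x(t)|\,|x(t')-x(t)|\qquad(t<t'). \tag{7}
$$
*Then its length is at most $\Lambda|x(T)-x(0)|$.*

*Proof.* Put $\lambda=1/(2d+2)$. Let $c_d$ be $\sqrt\lambda/2$ times the normalized measure of the unit vectors within distance $\sqrt\lambda/2$ of a given unit vector. Set $\Lambda=2/c_d$ and $\varepsilon=\lambda/(2\Lambda)$. Integrating (7) gives
$$
|x(t'')-x(t')|\le|x(t'')-x(t)|+\varepsilon\operatorname{len}(t,t')\qquad(t\le t'\le t''). \tag{8}
$$

Suppose first that every subarc has length at most $2\Lambda$ times its chord. The last term of (8) is then at most $\lambda|x(t')-x(t)|$. By the law of cosines, the unit vectors from $x(t)$ to later points have pairwise inner products at least $-\lambda$. By Carathéodory's theorem, every point of their convex hull has squared norm at least $1/(d+1)-\lambda=\lambda$. Some unit vector therefore has inner product at least $\sqrt\lambda$ with all of them. Every unit vector $q$ within $\sqrt\lambda/2$ of it has inner product at least $\sqrt\lambda/2$ with all of them.

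The function $H(t,q)=\min_{t'\ge t}q\cdot x(t')$ is Lipschitz and nondecreasing in $t$, and is at most $q\cdot x(t)$. For the vectors $q$ just described, equality holds at $t$. Hence $\partial_tH=q\cdot\dot x\ge\sqrt\lambda|\dot x|/2$ wherever this derivative exists. Integrating in $t$ and $q$, and using (8), gives
$$
c_d\operatorname{len}(0,T)\le\max_t|x(T)-x(t)|\le|x(T)-x(0)|+\varepsilon\operatorname{len}(0,T).
$$
Since $\varepsilon\le c_d/2$, the length is at most $\Lambda$ times the chord. The same applies to every subarc.

In general, the supremum of the ratio of arc to chord within $[0,T']$ is continuous in $T'$ and tends to one as $T'\to0$. We have shown that it cannot lie in $(\Lambda,2\Lambda]$. It therefore never exceeds $\Lambda$. ∎

**Lemma 2.** *There are $R_0\ge1$ and $\varrho>0$, depending only on $d,B$, such that:*

*(a) If $s<t$, $|w(s)|\ge R_0$, and $|w(t)-w(s)|\le\varrho|w(s)|$, then $A(s,t)\le C|w(t)-w(s)|/|w(s)|$.*

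*(b) For every $R\ge R_0$, $\int_{\{t:\,R\le|w(t)|\le2R\}}|g|\,dt\le C$.*

*Proof.* (a) Use the Euclidean norm $\|x\|_s^2=x^TK(s)^{-1}x$. Let $t_1$ be the first time in $[s,t]$ with $|w-w(s)|=\varrho_1|w(s)|$, or $t_1=t$ if there is none. By (4), for small $\varrho_1$ and large $R_0$,
$$
\|\dot w-K(s)g\|_s\le\varepsilon\|\dot w\|_s\quad\text{on }[s,t_1].
$$
Together with (6), this gives (7) in this norm, from each time in $[s,t_1]$ to every later time. Lemma 1 and (8) yield
$$
\operatorname{len}(s,t_1)\le\Lambda\|w(t_1)-w(s)\|_s\le\Lambda\big(2\|w(t)-w(s)\|_s+\varepsilon\operatorname{len}(s,t_1)\big).
$$
The condition number of $K(s)$ is bounded, so the ordinary length of this arc is at most $C|w(t)-w(s)|$. For $\varrho$ small relative to $\varrho_1$, this forces $t_1=t$. Now use $|\dot w|\asymp|w(s)||g|$.

(b) Decrease $\varrho$ so that the bound in (a) is less than one. Divide time into consecutive intervals with $A=1$, allowing a final interval with $A\le1$. By (5), every interval meeting the annulus starts at radius comparable to $R$. After enlarging $R_0$, part (a) shows that these starting points are $cR$-separated. There are at most $C$ such points. ∎

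### A.3 Norms and gradients

**Lemma 3.** *Each replica satisfies the following.*

*(a) If $y\in\mathbb R^d$ and $L(y)\le L(w(t))$, then $r(t)\le C(1+|y|)$.*

*(b) Let $s\le t$, and let $y$ be a point on either trajectory with $L(y)\ge L(w(s))$. If $A(s,t)\ge1$, then $|g(t)|\le C|\nabla L(y)|$. In all cases, $A(s,t)\le1+C|\nabla L(y)|(t-s)$.*

*(c) For $s\le t$,*
$$
|g(t)|\le C|g(s)|,\qquad r(t)|g(t)|\le C,\qquad t|g(t)|^2\le C,\qquad t|g(t)|\le Cr(t)^2.
$$

*(d) $L(w(t))\to\inf L$.*

*Proof.* (a) Before time $t$, (4) and (6) give
$$
\tfrac{d}{dt}|w|=2w\cdot g+O(|g|)\le C(1+|y|)|g|.
$$
Suppose $|w(t)|=2R$ with $R\ge\max(R_0,|w(0)|)$. Integrate over a crossing from radius $R$ to radius $2R$. Lemma 2(b) gives $R\le C(1+|y|)$.

(b) Choose $s'\in[s,t]$ with $A(s',t)=1$. By (5), $E\ge c\,r(t)|g(t)||g|$ on $[s',t]$. Therefore
$$
c\,r(t)|g(t)|\le L(w(s'))-L(w(t))\le|\nabla L(y)|\,|y-w(t)|. \tag{9}
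$$
Part (a), applied to the trajectory containing $y$, gives $|y|\le Cr(t)$. This proves the first claim, and integration gives the second.

(c) The first inequality follows from (5) if $A(s,t)\le1$, and from (b) otherwise. The second follows in the same way from (5) and (9), since $0\le L\le C$ along the trajectory. The third follows from the first and $\int_0^\infty|g|^2\le C$.

For the fourth, put $Q(s)=L(w(s))-L(w(t))+|g(t)|$. By (6), part (a), and the first inequality, $Q(s)\le Cr(t)|g(s)|$. Thus $(1/Q)'\ge c/r(t)^2$. Integrate over $[0,t]$.

(d) If $L(y)<\lim L(w(t))$ for some $y$, then $w$ is bounded by (a). By (6), $|g|$ is bounded below, contradicting (c). ∎

## B. Comparing two binary replicas

### B.1 Loss shells and square-root coordinates

Let $k_0$ be the least integer with $2^{k_0}\ge\max(R_0,B^2)$, and define
$$
\ell_k=\min_{|y|\le2^k}L(y).
$$
If $\ell_{k_0}=\inf L$, both replicas have $r\le C$ by Lemma 3(a). Then $S(t)\le C/\sqrt t$, and both theorems are immediate.

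Assume otherwise. Both replicas start with loss at least $\ell_{k_0}$, and each reaches every level $\ell\in(\inf L,\ell_{k_0}]$ at a unique time $T_j(\ell)$. Such a level lies in *shell $k$* if $\ell_{k+1}\le\ell\le\ell_k$, where $k\ge k_0$. While the loss of a replica is in shell $k$,
$$
2^k\le|w|\le C2^k,\qquad A(s,t)\le C2^{-k}|w(t)-w(s)|\le C. \tag{10}
$$
The lower bound holds because an interior minimizer of the ball would be a global minimizer. The other bounds follow from Lemmas 3(a) and 2.

For $|w|\ge1$, put $p=|w|^{1/2}$, $z=w/p$, and $\phi=(p,z)$. Differentiation and (4) give
$$
\dot\phi=\Phi+O(|g|/p),\qquad \Phi=(z\cdot g,\ pg).
$$
For one point on each trajectory, write $\xi=\phi_1-\phi_0$. We use two estimates for $\xi$.

*Equal losses.* By (6), $p_1\,g_0\cdot z_1\ge p_0\,g_0\cdot z_0$. Hence
$$
\Phi_0\cdot\xi\ge(g_0\cdot z_0)\frac{(p_1-p_0)^2}{p_1}, \tag{11}
$$
and the same holds with the replicas exchanged.

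*Equal durations.* Expanding $w_1-w_0=p_1z_1-p_0z_0$ gives
$$
(\Phi_1-\Phi_0)\cdot\xi=(g_1-g_0)\cdot(w_1-w_0)+(p_1-p_0)(g_0+g_1)\cdot(z_1-z_0).
$$
The first term is nonpositive by convexity. Suppose both replicas run for the same duration from arbitrary points in shells, accumulating gradient integrals $A_0,A_1$. Gronwall's inequality gives
$$
1+|\xi_{\rm end}|\le e^{C(A_0+A_1)}(1+|\xi_{\rm start}|). \tag{12}
$$

### B.2 Proof of Theorem 1

By (11), the terms $\Phi_j$ can increase the distance at equal loss only when a replica moves inward. We show that substantial inward motion is confined to boundedly many shells.

Write $\hat x=x/|x|$ and fix $\alpha\in(0,1)$. Call a shell *inward* for a replica if it contains a time with $\hat g\cdot\hat w<-\alpha$. Take such times $t<t'$ in shells $k<k'$. By (6) and (10),
$$
\hat g(t)\cdot\hat w(t')\ge-\frac{|w(t)|}{|w(t')|}\ge-C2^{k-k'}.
$$
If $k'-k\ge\log_2(2C/\alpha)$, it follows that $|\hat g(t)-\hat g(t')|\ge\alpha/2$. The unit sphere contains only boundedly many points with this separation. There are thus at most $C_\alpha$ inward shells. By (10), the integral of $(-g\cdot\hat w)_+$ over shells $k_0,\dots,k$ is at most $C\alpha k+C_\alpha$.

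Now parametrize both replicas by their common loss. Since $p_0\asymp p_1$, (11) gives
$$
d|\xi|\le C\sum_{j=0}^1\Big[(-g_j\cdot\hat w_j)_+|\xi|+\frac{|g_j|}{p_j}\Big]dT_j.
$$
At level $\ell_{k_0}$ we have $|\xi|\le C$. The terms $|g_j|/p_j$ have total integral at most $C\sum_k2^{-k/2}$. Gronwall's inequality, with $\alpha$ small in terms of $\epsilon$, yields
$$
|\xi|\le C_\epsilon2^{\epsilon k}\quad\text{at equal loss in shell }k. \tag{13}
$$
Finally, $|w_0-w_1|\le C2^{k/2}|\xi|$. At losses above $\ell_{k_0}$, both effective weights are bounded. ∎

### B.3 The lag

Define
$$
\Delta(\ell)=T_1(\ell)-T_0(\ell),\qquad \gamma(\ell)=\min_j|g_j(T_j(\ell))|,\qquad \gamma_k=\gamma(\ell_k),\qquad \eta_k=2^{-k/3}.
$$
Lemma 3(c) gives $\gamma(\ell')\le C\gamma(\ell)$ for $\ell'\le\ell$. We use (13) with $\epsilon=1/6$, so points of equal loss in shell $k$ are within $C\eta_k2^k$.

**Lemma 4.** *If $\ell$ lies in shell $k$ and $k_0\le i\le k$, then*
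$$
|\Delta(\ell_i)|\le C/\gamma_i,\qquad |\Delta(\ell)-\Delta(\ell_i)|\le C\eta_i/\gamma(\ell).
$$

*Proof.* Start both replicas at level $\ell_k$ and run them until one reaches $\ell$. By (10), (12), and (13), they are then within $C\eta_k2^k$. The slower replica is therefore within $C\eta_k2^k$ of its own point at level $\ell$. By (10), its remaining gradient integral is at most $C\eta_k$. Its gradient norm is at least $c\gamma(\ell)$ until it arrives. Hence
$$
|\Delta(\ell)-\Delta(\ell_k)|\le C\eta_k/\gamma(\ell).
$$
Also $|\Delta(\ell_{k_0})|\le C/\gamma_{k_0}$, by the last inequality in Lemma 3(c). Summing over shells proves both bounds. ∎

### B.4 Proof of Theorem 2

Put $\ell(t)=\max_jL(w_j(t))$. Fix $t$ and write $\ell=\ell(t)$. Label the replicas so that $L(w_1(t))=\ell$. Let $t'\le t$ be the first time with $L(w_0)\le\ell$.

**Step 1: late separation requires a deep shell.** Suppose $\ell\ge\ell_{k'}$ for a fixed $k'$. Lemma 3(a,c) bounds $r_1(t)$, $r_0(t')$, and $t|g_1(t)|$ by $C_{k'}$. Lemma 3(b), with $y=w_1(t)$, gives $A_0(t',t)\le C_{k'}$. Thus $r_0(t)\le C_{k'}$, and (1) gives $S(t)\le C_{k'}/\sqrt t$.

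Call $t$ a *separation time* if $t\ge T$ and $S(t)\ge\delta$. By enlarging $T$, we can ensure that at every separation time, $\ell(t)$ lies in a shell $k=k(t)$ beyond any index prescribed in terms of $d,B,\delta$.

**Step 2: discrepancy is controlled by the lag.** Put $\zeta=\gamma(\ell)(t-t')$. For $k_0\le i\le k$, Lemma 4 gives
$$
\zeta\le C\big(\gamma(\ell)/\gamma_i+\eta_i\big)\le C. \tag{14}
$$
Apply Lemma 3(b), taking for $y$ whichever of $w_0(t')$ and $w_1(t)$ has the smaller gradient. It gives $A_0(t',t)\le1+C\zeta\le C$, so $r_0\asymp2^k$ on $[t',t]$. We claim that
$$
|w_0(t)-w_1(t)|\le C2^k(\zeta+\eta_k).
$$
If $\gamma(\ell)=|g_0(t')|$, then $A_0(t',t)\le C\zeta$, and the claim follows from (5) and (13). Otherwise $\gamma(\ell)=|g_1(t)|$. With $t''=2t-t'$, we then have $A_1(t,t'')\le C\zeta$. By (12) and (13), $|w_0(t)-w_1(t'')|\le C\eta_k2^k$, and (5) again gives the claim.

Writing $G=\max_j|g_j(t)|$, we obtain
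$$
S(t)\le CG2^k(\zeta+\eta_k),\qquad G\le C\min(2^{-k},t^{-1/2}). \tag{15}
$$

**Step 3: all separation times share one scale.** Fix $i=i(d,B,\delta)$ so that $\eta_i$ is at most a sufficiently small multiple of $\delta$. At a separation time, (14) and (15) give $\zeta\ge c\delta$ and $\gamma(\ell)\ge c\delta\gamma_i$.

By Step 1 and (5), we may assume that each replica has accumulated $A\ge1$ since level $\ell_i$. Lemma 3(b) then gives $G\le C\gamma_i$. Combining these facts with (15) and $\gamma(\ell)\le G$, we find that every separation time satisfies
$$
c\delta\gamma_i\le\gamma(\ell(t))\le C\gamma_i,\qquad \frac{c\delta}{\gamma_i}\le2^{k(t)}\le\frac{C}{\delta\gamma_i},\qquad 2^{k(t)}\ge c\delta\sqrt t. \tag{16}
$$
The number $\gamma_i$ does not depend on $t$.

Let $s<t$ be separation times. By (16), replica 1 visits at most $C\log(2/\delta)$ shells during $[s,t]$, and its gradient norm there is at least $c\delta\gamma_i$. By (10),
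$$
t-s\le\frac{C\log(2/\delta)}{\delta\gamma_i}.
$$
On the other hand, (5) and Lemma 3(b), applied from level $\ell_i$, give
$$
c\delta\sqrt s\le2^{k(s)}\le C2^ie^{C\gamma_is}.
$$
For large $T$ this implies $\gamma_is\ge c\log s$, which proves (2).

**Step 4: the replicas do not realign.** Let $\Gamma=L(w_1)-L(w_0)$. Since $S(t)\ge\delta$ and $G\le C2^{-k}$, we have $|w_0(t)-w_1(t)|\ge c\delta2^k$. Also $|w_0(t')-w_1(t)|\le C\eta_k2^k$, so $A_0(t',t)\ge c\delta$. From $c\delta\le\zeta\le C$ and (16),
$$
c\delta/\gamma_i\le\Delta(\ell(t))=t-t'\le C/(\delta\gamma_i).
$$
Cauchy–Schwarz now gives
$$
\Gamma(t)=\int_{t'}^tE_0\ge c\,2^k\frac{A_0(t',t)^2}{t-t'}\ge c\delta^4.
$$
On $[s,t]$, both replicas have $E_j\le C|g_j|\le C\gamma_i$. Hence, for $\tau\in[s,t]$,
$$
\Gamma(\tau)\ge c\delta^4-C\gamma_i(t-\tau). \tag{17}
$$

By Lemma 4, $|\Delta(\ell(\tau))-\Delta(\ell(t))|\le C\eta_{k(s)}/(\delta\gamma_i)$. For large $T$ we therefore have $\Delta(\ell(\tau))\ge c\delta/\gamma_i$. So replica 0 leads at time $\tau$, and it passed level $\ell(\tau)$ at least $c\delta/\gamma_i$ earlier. By (16), either replica has $E_j\ge c\delta^3\gamma_i$ while its loss is in $[\ell(t),\ell(s)]$. It follows that
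$$
\Gamma(\tau)\ge\min\{c\delta^4,\ \ell(\tau)-\ell(t)\}\ge c\min\{\delta^4,\ \delta^3\gamma_i(t-\tau)\}. \tag{18}
$$
Use (17) when $\gamma_i(t-\tau)$ is below a small multiple of $\delta^4$, and (18) otherwise. This gives $\Gamma\ge c\delta^7$ on $[s,t]$.

For $N$ equally weighted examples, the bound $L\le C$ implies that each observed label has probability $\pi_j\ge e^{-CN}$ under replica $j$. Hence $\Gamma\le e^{CN}\,\mathbb E|\pi_0-\pi_1|$. Pinsker's inequality gives $S\ge2\,\mathbb E|\pi_0-\pi_1|^2\ge2e^{-2CN}\Gamma^2$. Enlarging $C$ completes the proof. ∎

## C. Proofs for three or more classes

### C.1 Convergence at fixed scales

The component of $U$ along the all-ones logit is constant and has no effect. Discard it and use orthonormal coordinates on $F\oplus\mathbb Rf$. Then $U$ consists of a block $U_1$ with $J-2$ rows and a last row $u^T$. Its initial entries are still independent standard Gaussians.

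Choose a subspace of dimension $J-1$ orthogonal to the columns of $V(0)$. For $\xi$ in this subspace, conservation gives $|U(t)\xi|\ge|U(0)\xi|$. Almost surely, therefore,
$$
UU^T\succeq\kappa I, \tag{19}
$$
where $\kappa>0$ is independent of time and of the scales.

Call a column of $V$ or $W=UV$ active if its input scale is nonzero. Inactive columns of $V$ do not move. Every input carries every label, so the loss is coercive in the active columns of $W$ and has positive definite Hessian. It is thus strongly convex on each sublevel set.

By (19), $\dot L\le-\kappa|\nabla_WL|^2$, so $\nabla_WL$ decays exponentially, as in [10, 11]. Since $|\dot\theta|\le|\nabla_WL||\theta|$, the weights converge. The active columns of $W$ reach the unique minimizer. In particular, $S(t)\to0$ at fixed scales.

### C.2 The inner limit

Work in the setting of Proposition 1. Let $Y$ contain the columns of $V$ for the earlier groups. Let $v$ be the column with scale $a$, and $v_0$ its initial value. The minimizer $Z$ of the earlier groups' loss has last row zero, and its remaining block satisfies $Z_1Z_1^T=\sigma^2I$.

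Write $G$ for the negative gradient of that loss at $UY$, and put $w=Uv$ and $\rho=\rho(aw)$. Then
$$
\dot U=GY^T+a\rho v^T,\qquad \dot Y=U^TG,\qquad \dot v=aU^T\rho.
$$
The matrix $D=U^TU-YY^T-vv^T$ is conserved. In C.2 and C.3, constants may depend on the initialization and the earlier scales, but not on $a$ or on time.

Loss descent bounds $UY$. The identity
$$
(Y^TY)^2+(Y^Tv)(Y^Tv)^T=(UY)^T(UY)-Y^TDY
$$
then bounds $Y$ and $Y^Tv$ for all time. The excess loss of the earlier groups is comparable to $|G|^2$. Since $\rho$ is bounded, its derivative is at most $-\kappa|G|^2+Ca|G|$. Thus, for some $\lambda_0>0$,
$$
|G(t)|\le C(e^{-\lambda_0t}+a),\qquad |\dot\theta|\le C(e^{-\lambda_0t}+a)|\theta|. \tag{20}
$$
By (20) and continuous dependence on finite time intervals, the state at time $\lambda_0^{-1}\log(1/a)$ tends to $(U_\infty,Y_\infty,v_0)$. Here $(U_\infty,Y_\infty)$ is the endpoint of training with $a=0$, which does not depend on $v_0$.

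After this time, $G/a$ is bounded and $UY=Z+O(a)$. In slow time $\tau=at$, the trajectories are uniformly Lipschitz on bounded intervals. Every subsequential limit starts at $(U_\infty,Y_\infty,v_0)$. After absorbing $c_0$ into $\tau$, it solves
$$
U'=\Lambda Y^T+fv^T,\qquad Y'=U^T\Lambda,\qquad v'=u,\qquad UY=Z, \tag{21}
$$
where $\Lambda$ is a weak limit of $G/(ac_0)$. Differentiating the constraint gives
$$
\Lambda Y^TY+UU^T\Lambda=-fv^TY.
$$
By (19), this determines $\Lambda$ smoothly, so the limit is unique. System (21) is gradient ascent for $\omega=u\cdot v$ on the manifold $UY=Z$.

Put $\mu=|u|^2$. Since $Y^Tu=0$,
$$
\mu'=(|v|^2)'=2\omega,\qquad \omega'=|\theta'|^2\ge\mu\ge\kappa.
$$
Let $D_{\rm old}=D+v_0v_0^T$, which depends only on the initial values of $U$ and $Y$. Testing $D_{\rm old}$ on $u$ at $\tau=0$ gives
$$
\mu(0)\le\|D_{\rm old}\|. \tag{22}
$$
This is the return to initialization scale described in Section 5.2. It implies $\omega\ge0$ for $\tau\ge\tau_0=|v_0|\|D_{\rm old}\|^{1/2}/\kappa$. Testing $D$ on $u$ and using Cauchy–Schwarz gives
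$$
\mu^2-\|D\|\mu\le\omega^2\le\mu(\mu+|v_0|^2).
$$
So $|\omega-\mu|\le C_1:=\|D\|+|v_0|^2$ for $\tau\ge\tau_0$. Consequently $\beta=\lim\mu(\tau)e^{-2\tau}$ exists, and
$$
|\beta-\mu(\tau)e^{-2\tau}|\le C_1e^{-2\tau},\qquad \mu(\tau)\ge\kappa(\tau-\tau_0)^2\qquad(\tau\ge\tau_0). \tag{23}
$$
In particular, $\beta>0$. The constants $C_1,\tau_0,\kappa$ do not depend on the scales.

### C.3 Proof of Proposition 1(a)

Return to $a>0$ and slow time $\tau=at$. Apply (4) to the pair $(v,U^T)$, whose imbalance $-D-YY^T$ is bounded. Since $GY^Tv=O(a)$ after the fast fit,
$$
w'=K_*(w)\rho(aw)+O(1). \tag{24}
$$
Write $w=w_\perp+\omega f$. Along the inner limit, $|w|^2=|v|^4+O(|v|^2)$. For large $\tau$, both $|v|^2$ and $\omega$ equal $\mu+O(1)$. Hence $\omega\sim\beta e^{2c_0\tau}$ and $|w_\perp|=O(\omega^{1/2})$.

Fix a small $\varsigma>0$ and a large $R$. At a sufficiently large fixed time $\tau_1$, and for small $a$, the trajectory lies in the region
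$$
\omega\ge R,\qquad |w_\perp|\le\omega^{2/3},\qquad a\omega\le\varsigma.
$$
Because $\rho$ preserves $\mathbb Rf$, its component in $F$ is $O(a|w_\perp|)$. In this region, (24) gives
$$
(\log\omega)'=2c_0+O(a\omega+\omega^{-2/3}).
$$
On the boundary $|w_\perp|=\omega^{2/3}$, it also gives $(\log|w_\perp|)'=c_0+O(a\omega+\omega^{-2/3})$. Since $c_0<\frac23\cdot2c_0$, the trajectory can leave only through $a\omega=\varsigma$. At that time $\tau_\varsigma$, we have $aw=\varsigma f+o(1)$.

The integrated errors are $O(\varsigma+\omega(\tau_1)^{-2/3})$. Letting $a\to0$ and then $\tau_1\to\infty$ shows that
$$
\tau_\varsigma=\tau_a+\frac{\log\varsigma-\log\beta}{2c_0}+O(\varsigma)+o(1).
$$
The logit $y=aw$ satisfies $y'=K_*(y)\rho(y)+O(a)$. By continuous dependence, $y(\tau_\varsigma+t)\to M(t+M^{-1}(\varsigma))f$ uniformly for bounded $t\ge0$. Finally, $M^{-1}(\varsigma)=\log\varsigma/(2c_0)+O(\varsigma)$. Letting $\varsigma\to0$ proves the claim. ∎

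### C.4 Proof of Proposition 1(b)

Condition on the initial values of $U$ and $Y$, and take any sequence of earlier scales with $\sigma\to\infty$. We find a subsequence, independent of $v_0$, along which $\beta$ converges almost surely to a positive finite variable without atoms. We work with (21).

**Removing the large weights.** Rotate the columns of $Y$ so that $Z_1=(\sigma I,0)$, and write $Y=(Y_1,X)$. The constraints become
$$
U_1Y_1=\sigma I,\qquad Y_1^Tu=0,\qquad UX=0.
$$
At $\tau=0$ we have $(X^TX)^2\preceq-X^TD_{\rm old}X$, so $X$ is bounded along the sequence. By (22), so are $u$ and
$$
U_1^TU_1-Y_1Y_1^T=D_{\rm old}-uu^T+XX^T.
$$
Multiplying this identity by $U_1$ and $U_1^T$ shows that every eigenvalue $\nu$ of $U_1U_1^T$ satisfies $|\nu^2-\sigma^2|\le C\nu$, with $C$ independent of the scales. The same holds for $Y_1^TY_1$.

Pass to a subsequence along which $u(0)$, $X(0)$, $U_1(0)^T/\sqrt\sigma$, and $Y_1(0)/\sqrt\sigma$ converge. The last two limits have orthonormal columns, and they coincide because $U_1Y_1=\sigma I$. Call this limit $P$, and put $\Pi=I-PP^T$.

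Fix $v_0$. The velocity in (21) is an orthogonal projection of $\nabla\omega$, so $|\theta'|^2\le|u|^2+|v|^2$. All velocities are therefore bounded on bounded intervals, uniformly in $\sigma$. On these intervals, $U_1^T/\sqrt\sigma$ and $Y_1/\sqrt\sigma$ converge uniformly to $P$. The constraints give $P^Tu\to0$ and $P^TX\to0$.

The block of $\Lambda$ corresponding to $X$ is bounded, by (19) and the bound on $X'$. Let $\lambda^T$ be its last row. The vector $u'-v-X\lambda$ is bounded and lies in the column space of $Y_1$. The columns of $X'-u\lambda^T$ are bounded and lie in the column space of $U_1^T$. Both vanish under $\Pi$ in the limit. With $q=\Pi v$, every subsequential limit therefore solves
$$
u'=q+X\lambda,\qquad X'=u\lambda^T,\qquad q'=u,\qquad X^Tu=0. \tag{25}
$$

**A scalar equation.** In (25), $X^TX$ is constant. Use its eigenbasis, with eigenvalues $\nu_i\ge0$, and put $\psi=X^Tq$. Differentiating the constraint gives $\lambda_i=-\psi_i/(\mu+\nu_i)$. Also $\psi'=\omega\lambda$ and $\mu'=2\omega$, so the numbers $H_i=\psi_i^2(\mu+\nu_i)$ are constant.

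Since $\omega'=|q|^2+\mu+\psi\cdot\lambda$ and $|q|^2-\mu$ is constant,
$$
\mu''=4\mu+2\big(|q(0)|^2-\mu(0)\big)-2\sum_i\frac{H_i}{(\mu+\nu_i)^2},\qquad \mu'(0)=2u(0)\cdot q(0). \tag{26}
$$
This determines $\mu\ge\kappa$ uniquely, so convergence of $\mu$ needs no further subsequence. The uniform estimates (23) then show that $\beta$ converges to
$$
\beta_\infty=\lim_{\tau\to\infty}\mu(\tau)e^{-2\tau}\in(0,\infty).
$$

**Absence of atoms.** The columns of $P$ and $X(0)$, together with $u(0)$, number $k(J-1)+1<n$. Choose a unit vector $e$ orthogonal to all of them. Changing $e\cdot v_0$ affects (26) only through $|q(0)|^2$.

The right side of (26) has derivative at least four in $\mu$. If $(e\cdot v_0)^2$ increases by $\alpha>0$, the resulting change $\Delta$ in $\mu$ has zero initial value and velocity. It satisfies $\Delta''\ge4\Delta+2\alpha$ as long as $\Delta\ge0$. Hence
$$
\Delta(\tau)\ge\tfrac\alpha2(\cosh2\tau-1)\qquad(\tau\ge0),
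$$
and $\beta_\infty$ increases by at least $\alpha/4$. Thus $\beta_\infty$ is strictly increasing in $(e\cdot v_0)^2$ when the other coordinates of $v_0$ are fixed. Its law has no atoms.

**Conclusion.** If (b) failed, there would be scales with $\sigma\ge i$ for which the failure probability at $\eta=1/i$ exceeds $\delta$, for every $i$. Condition on the initial $U,Y$ of both replicas. Every subsequence has a further subsequence along which $\beta_0,\beta_1$ converge almost surely to independent, positive, finite variables without atoms. These limits are almost surely distinct. The conditional failure probabilities therefore tend to zero, and dominated convergence gives a contradiction. ∎

### C.5 Proof of Theorem 3

Put $\delta'=\delta/(2m+2)$. Take $\eta,\sigma_0$ from Proposition 1(b), with failure probability $\delta'/2$, valid for all $1\le k\le m$.

The function $M$ is strictly increasing, and each group has weight $1/(m+1)$. By compactness, there is $h>0$ such that the event in Proposition 1(b) implies
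$$
\liminf_{a\to0}S(\tau_a/a)\ge2h.
$$
Begin with $a_0=1/2$ and all other scales zero. Then $S(0)>0$ almost surely, so we may decrease $h$ to ensure $\mathbb P(S(0)\le h)<\delta'$. This choice of $h$ does not depend on $\epsilon$. By C.1, choose $s_0\ge1/\epsilon$ with $\mathbb P(S(s_0)\ge\epsilon)<\delta'$.

At a fixed time and initialization, $S$ is continuous in the scales. By Fatou's lemma, each of finitely many strict inequalities for $S$ keeps failure probability below $\delta'$ under sufficiently small changes of the scales. All choices below are taken small enough to preserve the inequalities already obtained, and to keep the inputs in the unit ball.

Suppose the times up to $s_{k-1}$ have been chosen, with $b_{k-1}$ and all later scales still zero.

1. Choose $b_{k-1}>0$ so small that $\sigma\ge\sigma_0$.
2. By Proposition 1, choose $a_k>0$ so small that $t_k=\tau_{a_k}/a_k\ge s_{k-1}/\epsilon$ and $\mathbb P(S(t_k)\le h)<\delta'$.
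3. By C.1, choose $s_k\ge t_k/\epsilon$ with $\mathbb P(S(s_k)\ge\epsilon)<\delta'$.

After round $m$, choose a small $b_m>0$. A union bound over the $2m+2$ inequalities completes the proof. ∎
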